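# CHATTERING OF SHADOW UTILITIES UNDER STOCHASTIC DOMINANCE CONSTRAINTS OF ORDER FOUR AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the shadow utility of a $k$th order dominance constraint is when the data are smooth and the constraint is imposed on a compact interval. Our model is the purchase of the cheapest dominating payoff in a complete market. The benchmark has a positive continuous density and is optimal for a utility that satisfies the Inada conditions and whose first $k$ derivatives alternate strictly in sign. Under natural moment conditions, and for all sufficiently large intervals, the shadow utility agrees with that utility up to a constant on a subinterval and is a spline outside it. For $k=3$ the spline has finitely many knots. For every $k\ge4$ it has infinitely many, and they accumulate geometrically at both ends of the subinterval. The limiting ratio is an algebraic number that depends only on $k$. The proof classifies the chattering junctions of one-dimensional obstacle problems of any even order with positive continuous coefficients.

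**Key words.** higher order stochastic dominance, shadow utility, state constraints, chattering, Budan–Fourier theorem

**AMS subject classifications.** Primary, 90C15; Secondary, 49N60, 41A15, 91B16

## 1. Introduction.

We study the model

$$\min\big\{\mathbb E(\rho X): X\in\mathcal L_{k-1},\ F_X^{(k)}(\eta)\le F_Y^{(k)}(\eta)\ \ \forall\eta\in I\big\},\tag{1.1}$$

where $k\ge3$, $I=[a,b]$, and $F_X^{(k)}(\eta)=\mathbb E(\eta-X)_+^{k-1}/(k-1)!$. The decision $X$ is a payoff, $\rho$ is a state price density, and $Y$ is a benchmark. We make the following general assumptions.

The benchmark belongs to $\mathcal L_{k-1}$, takes values in an interval $T=(\alpha,\infty)\supset I$ with $\alpha\ge-\infty$, and has a positive continuous density on $T$. Further, $\rho=u_0'(Y)\in\mathcal L_{(k-1)/(k-2)}$, where

$$u_0'(t)=\int_t^\infty\frac{(\eta-t)^{k-2}}{(k-2)!}f(\eta)\,d\eta<\infty\quad(t\in T),\qquad \lim_{t\downarrow\alpha}u_0'(t)=\infty,\tag{1.2}$$

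and $f$ is positive and continuous on $T$. Thus $Y$ is the optimal payoff of an investor with utility $u_0$. The assumptions hold for every $k$ if $Y$ is normal and $u_0$ is exponential. They also hold in the Black–Scholes case of a lognormal $Y$ and a power utility.

Dominance constraints on a compact interval were introduced by Dentcheva and Ruszczyński [5]. A Lagrange multiplier is a measure $\mu\ge0$ on $I$, or equivalently the utility function

$$u(t)=-\int_I\frac{(\eta-t)_+^{k-1}}{(k-1)!}\,\mu(d\eta).\tag{1.3}$$

Dentcheva and Römisch [4] call $u$ a *shadow utility* and use it to describe the sensitivity of the optimal value. Their decisions are finite-dimensional. In (1.1) the random variable of their split formulation [4, (3.5)] is itself the decision. All that (1.3) says about smoothness is that $u\in\mathcal C^{k-2}$, with a jump of $u^{(k-1)}$ at each atom of $\mu$. We call these atoms the *knots* of $u$.

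How many knots does a shadow utility have when the data are smooth? Our model looks as favorable as possible, since the benchmark is already supported by the smooth utility $u_0$. We show that for large $I$ we have $u'=u_0'$ on an interval $[c,d]\subset(a,b)$, and that $\mu$ is purely atomic outside it. If $k=3$, there are finitely many knots. If $k\ge4$, there are always infinitely many on each side. Those on the right, $\eta_1>\eta_2>\cdots$, satisfy

$$\frac{\eta_i-d}{\eta_{i+1}-d}\longrightarrow q_k,$$

and the same holds at $c$. The algebraic number $q_k$ does not depend on $Y$, $u_0$, or $I$. For instance, $q_4+1/q_4=1+\sqrt6$.

The cheapest payoff with a given distribution was found by Dybvig [7]. Complete market problems with constraints of orders one and two are solved in [13], and [9] reduces higher order constraints to finitely many test points for computation. The closest earlier work is in optimal control, because the constraint in (1.1) acts on $F_X$ as a state constraint of order $k-1$. Obstructions to regular junctions for such constraints were found in [8]. Robbins [12] solved a third order example with constant coefficients, in which the contacts with the constraint form a geometric sequence. His solution is the limit profile in our case $k=4$. Further theory of chattering and self-similar solutions is given in [6, 14], whereas second order theory such as [2] assumes finitely many junction times.

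To our knowledge, it has not been shown for general order that a chattering junction must be asymptotically self-similar, nor which self-similar solution is selected. We prove both for the obstacle problem associated with (1.1). Our tools are the Budan–Fourier theorem for splines [3] and the use of a cyclic count of sign changes as a discrete Lyapunov function, an idea that we take from Mallet-Paret and Smith [11].

Throughout, $r=k-1$ and $n=2r$. We write $F_X$ for the distribution function of $X$ and $V(x_0,\dots,x_n)$ for the number of sign changes in a sequence of nonzero numbers.

Section 2 reduces (1.1) to an obstacle problem. Section 3 attaches an integer index to each junction, and section 4 shows that the index determines the limit profile. The theorem on shadow utilities is proved in section 5. Two lemmas of a standard type are proved in the appendix.

## 2. Shadow utilities and an obstacle problem.

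We first settle existence and uniqueness.

PROPOSITION 2.1. *Problem (1.1) has a unique solution $X$ and a unique multiplier $\mu$, and $u'(X)=\rho$ almost surely.*

*Proof.* Replacing $X$ by $\min\{X,b\}$ preserves feasibility and does not raise the cost. The feasible payoffs with $X\le b$ form a closed convex set in the reflexive space $\mathcal L_r$, and the constraint at $\eta=b$ bounds this set. Hence a solution exists.

The constant $b$ is a Slater point, so a multiplier exists [10, section 8.3]. For every multiplier, every solution minimizes $\mathbb E[\rho X-u(X)]$ over $\mathcal L_r$, which gives $u'(X)=\rho$. The function $u'$ is continuous and strictly decreasing where it is positive, so this equation determines $X$. It then determines $u'$, because $\rho$ has a positive continuous density on $(0,\infty)$. ∎

Let $y=F_Y^{(k)}-F_X^{(k)}$ be the slack of the constraint. On $T$ we have

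$$y^{(r)}=F_Y-F_X=F_\rho(u')-F_\rho(u_0')=\gamma\,(u'-u_0'),$$

where $\gamma(t)$ is the average of the density of $\rho$ between $u_0'(t)$ and $u'(t)$. The function $\gamma$ is positive and continuous. For $0\le j<r$, put $y_j=y^{(j)}$ and $y_{r+j}=(u'-u_0')^{(j)}$. Then on $T$

$$y_{r-1}'=\gamma y_r,\qquad y_j'=y_{j+1}\quad(0\le j\le n-2,\ j\ne r-1),\tag{2.1}$$

$$dy_{n-1}=(-1)^r\big(\mu(dt)-f\,dt\big),\tag{2.2}$$

and on $I$

$$y\ge0,\qquad\mu\ge0,\qquad\int y\,d\mu=0.\tag{2.3}$$

For arbitrary positive continuous $\gamma$ and $f$ on an interval, we call $y$ a *solution* if (2.1)–(2.3) hold there with some locally finite $\mu$. The zero function is a solution, with $\mu=f\,dt$. We denote by $\mathcal Z(y)$ the set on which $y_0,\dots,y_{r-1}$ all vanish. A *contact* is an isolated zero of $y$ in the interior of the interval. At a contact, $y_0=y_1=0$.

LEMMA 2.2. (a) *If two solutions with the same $\gamma$ and $f$ have the same values of $y_0,\dots,y_{r-1}$ at $s$ and at $t$, they coincide on $[s,t]$.*

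(b) *For each $M$ there is $\varepsilon>0$ with the following property. If $y$ is a solution on $[t-h,t+h]$, where $\gamma,f\in[1/M,M]$ and $y\le\varepsilon h^n$, then $y(t)=0$.*

The proof is in the appendix. By (a), the set $\mathcal Z(y)$ is an interval, possibly empty. By Rolle's theorem it contains every accumulation point of zeros of $y$. Thus $\mu=f\,dt$ in its interior, and outside it $\mu$ is a locally finite sum of atoms.

PROPOSITION 2.3. *For every compact interval $J\subset T$ there is a compact interval $I_0\subset T$ such that the slack of (1.1) vanishes on $J$ whenever $I\supset I_0$.*

*Proof.* Let $u_I$ be the function (1.3) for the measure $f\,dt$ on $I$. We have $\mathbb E\rho(X-Y)\le0$ and $u_I'\le u_0'$. Therefore

$$\int_Iyf\,dt=\mathbb E[u_I(X)-u_I(Y)]\le\mathbb E\int_X^Y(\rho-u_I')\,dt\le\mathbb E\int_{-\infty}^Y(\rho-u_I')_+\,dt .$$

For fixed $I$ the last inner integral is at most $C\rho(1+|Y|+\rho^{1/(r-1)})$, which is integrable. By (1.2) it decreases to zero as $I\uparrow T$.

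Hence $y\to0$ in $L^1$ on compact subsets of $T$. Since $|y^{(r)}|\le1$, the convergence is locally uniform. Moreover, $F_X\to F_Y$ on $T$ in the sense of distributions, and thus locally uniformly by monotonicity. It follows that $u'\to u_0'$ locally uniformly, so $\gamma$ stays bounded away from $0$ and $\infty$ near $J$. Lemma 2.2(b) gives the assertion. ∎

## 3. Sign changes and the index of a junction.

Consider functions $w=w_0,w_1,\dots,w_{n-1}$ related as in (2.1). A point is *generic* for $w$ if all of them are continuous and nonzero there. If $w$ is a linear combination of solutions, we also require that the point be a contact of none of them. At a generic point we set

$$N_w=V\big(w_0,\dots,w_{n-1},(-1)^{r+1}w_0\big).$$

This number always has the parity of $r+1$.

We count zeros as is usual for splines. For a connected component of the zero set of $w_j$, $j\le n-2$, count how many consecutive functions in the list $w_j,\dots,w_{n-2}$ vanish on it, starting with $w_j$. Add one if necessary, so that the result is odd exactly when $w_j$ changes sign. This is the multiplicity of the component.

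LEMMA 3.1 (Budan–Fourier). *Let $s<t$ be generic. Suppose that on $[s,t]$ the function $w_{n-1}$ consists of $m+1$ weakly monotone pieces with alternating directions, where a jump may count as a piece. Let $\sigma,\sigma'\in\{\pm1\}$ be the first and last directions. Then the number $Z$ of zeros of $w$ in $(s,t)$ satisfies*

$$Z\le m+V(w_0(s),\dots,w_{n-1}(s),\sigma)-V(w_0(t),\dots,w_{n-1}(t),\sigma').$$

This is a variant of the theorem in [3], and the appendix contains a proof. If $\sigma$ and $\sigma'$ are the signs of $(-1)^{r+1}w$ at $s$ and $t$, the inequality reads

$$N_w(s)-N_w(t)\ge Z-m.\tag{3.1}$$

LEMMA 3.2. *Let $y$ be a solution. On an open interval disjoint from $\mathcal Z(y)$, all points except isolated ones are generic, and $N_y$ is nonincreasing. If $N_y$ is constant there, then every contact in the interval carries an atom of $\mu$ and satisfies $y_2\ne0$.*

*Proof.* Between contacts, $y_{n-1}$ is strictly monotone with direction $(-1)^{r+1}$, so every $y_j$ has finitely many zeros there. If $(s,t)$ contains $p$ atoms, (3.1) applies with $m=2p$. Every atom is a contact. Every contact contributes at least 2 to $Z$, and at least 4 if $y_2$ vanishes there. ∎

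A solution has a *junction* at $0$ if $\mathcal Z(y)$ coincides with $\{t\le0\}$ near $0$. The *index* of the junction is the value of $N_y$ at small generic $t>0$. The junction *chatters* if contacts accumulate at $0$. We claim that

$$\text{a junction chatters if and only if its index is at least }2.\tag{3.2}$$

Just to the left of a contact, $y_0,y_1,y_2$ have signs $+,-,+$, so $N_y\ge2$ there. If there are no contacts near $0$, then $y_{n-1}$ has constant sign for small $t>0$. The functions $y_0,\dots,y_{n-2}$ vanish at $0$ and so inherit this sign, whence $N_y\le1$.

Let $\mathcal G_N$ be the set of solutions on $\mathbb R$ with $\gamma=f=1$ such that

- $\mathcal Z(y)=(-\infty,0]$,
- contacts accumulate at both $0$ and $\infty$,
- $N_y\equiv N$ on $(0,\infty)$.

By (3.2), this set is empty unless $N\ge2$. A *gap* is a closed interval $[\tau',\tau]$ between consecutive contacts, and its *ratio* is $\tau/\tau'$.

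The *rescalings* of a solution with a junction at $0$ are

$$y^h(t)=\frac{y(ht)}{\gamma(0)f(0)h^n}\qquad(h>0).$$

They are solutions with coefficients $\gamma(ht)/\gamma(0)$ and $f(ht)/f(0)$ and with measure $\mu(h\,\cdot)/(hf(0))$. Rescaling maps $\mathcal G_N$ to itself.

Convergence of solutions will mean vague convergence of their measures on $[0,\infty)$, together with locally uniform convergence of their coefficients. It implies that $y_0,\dots,y_{n-2}$ converge locally uniformly, and that $y_{n-1}$ converges away from the atoms of the limit. In particular, the counts $N_w$ converge at generic points of the limit.

LEMMA 3.3. *Consider a sequence in $\mathcal G_N$, or a sequence of rescalings $y^h$, $h\to0$, at a chattering junction of index $N$. Then a subsequence converges to an element of $\mathcal G_N$. On compact subsets of $(0,\infty)$ the contacts converge one-to-one to those of the limit, together with their masses.*

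*Proof.* We treat the second case. The first is the same, without the error terms. Integration of (2.1) and (2.2) gives, for $t>0$,

$$y(t)=(-1)^r\int_{[0,t]}K(t,s)\,\big(\mu(ds)-f(s)ds\big),\qquad K(t,s)=\int_s^t\frac{(t-v)^{r-1}(v-s)^{r-1}}{((r-1)!)^2}\gamma(v)\,dv.$$

At a contact $\tau\to0$, the equations $y(\tau)=y'(\tau)=0$ therefore yield

$$\int_{[0,\tau)}(1-s/\tau)^j\,\mu(ds)=\frac{(f(0)+o(1))\,\tau}{j+1}\qquad(j=n-1,\ n-2).$$

If $\tau'$ is the preceding contact, the first integral is at least $1-\tau'/\tau$ times the second. Hence $\tau/\tau'\le n+o(1)$. We also obtain $\mu([0,\tau/2])\le C\tau$, and so $\mu([0,t])\le C't$ for small $t$.

A subsequence thus converges to a solution $y^*$ with $\gamma=f=1$ that has a zero in every interval $[t,2nt]$. Lemma 2.2(b) gives $\max_{[0,2t]}y^*\ge\varepsilon t^n$ for all $t>0$, so $\mathcal Z(y^*)=(-\infty,0]$. Convergence of the counts gives $y^*\in\mathcal G_N$.

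By Lemma 3.2, each contact of $y^*$ carries an atom, so it is approached by contacts of the sequence. Eventually there is only one of these nearby, because $y_2^*\ne0$ there. ∎

## 4. Classification of junctions.

For $q>1$ define

$$S_q(t)=(-1)^r\Big[\kappa(q)\sum_{i\in\mathbb Z}q^i\frac{(t-q^i)_+^{n-1}}{(n-1)!}-\frac{t_+^n}{n!}\Big],\qquad \frac1{\kappa(q)}=n\sum_{i\ge1}q^{-i}(1-q^{-i})^{n-1}.\tag{4.1}$$

Then $S_q(qt)=q^nS_q(t)$ and $S_q(1)=0$. We call $q$ *admissible* if $S_q\ge0$.

For admissible $q$, the function $S_q$ is a solution. Its count is monotone and invariant under $t\mapsto qt$, and hence constant. Thus $S_q$ lies in some $\mathcal G_N$, and its contacts are exactly the points $q^i$. The condition $S_q'(1)=0$ reads

$$\sum_{j=1}^n(-1)^j\binom{n-1}{j-1}\frac{j}{q^j-1}=0,\tag{4.2}$$

so admissible numbers are algebraic.

We shall show that the rescalings of these functions exhaust the sets $\mathcal G_N$. The first step is to count sign changes for a difference of two solutions.

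LEMMA 4.1. *Let $y\in\mathcal G_N$ and $z=\tilde z(\cdot+\delta)$, where $\tilde z\in\mathcal G_{N'}$ and $\delta\ge0$. Put $w=y-z$, and list the positive contacts of $y$ and $z$ together in increasing order.*

(a) *If $0<s<t$ are generic, then $N_w(s)\ge N_w(t)$. The inequality is strict if $(s,t)$ contains two consecutive members of the list that are common to $y$ and $z$. It is also strict if $(s,t)$ contains a common contact and its two neighbors, one belonging only to $y$ and the other only to $z$.*

(b) *At each of the ends $0$ and $\infty$, either $w$ vanishes identically near that end, or both generic points and noncommon contacts accumulate there.*

*Proof.* On $(0,\infty)$ the function $w$ is a spline of degree at most $n-1$. If it vanishes on an interval, then by Lemma 2.2(a) it vanishes everywhere to the left of that interval. So its zeros in $(s,t)$ are isolated.

Label $s$, $t$, and each noncommon contact by the sign of $w$. At a contact of $y$ alone, $w<0$ and the jump of $w_{n-1}$ has sign $(-1)^r$. At a contact of $z$ alone both signs are reversed. In either case the jump has the sign of $(-1)^{r+1}$ times the label. Label the common contacts so that this rule still holds, choosing arbitrarily if there is no jump. Then (3.1) applies, with $m$ the number of sign changes of the labels.

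Take two successive labeled points at which $w\ne0$, and let $l$ be the number of common contacts between them. On this stretch the labels change sign at most $l+1$ times, and $w$ has at least $2l$ zeros. The number of changes and the number of zeros have the same parity. Hence there are at least as many zeros as changes. There are more zeros if $l\ge2$, or if $l=1$ and the outer labels differ. This proves (a).

Next to any jump of $w_{n-1}$ there is a polynomial piece of exact degree $n-1$, and so there are generic points. Each noncommon contact is such a jump. It remains to exclude that all contacts near an end are common while $w$ does not vanish identically near it. In that case $w$ has infinitely many zeros and cannot be a polynomial near the end. Jumps and generic points would then accumulate there, and (a) would give infinitely many strict decreases of the bounded integer $N_w$. ∎

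For $y\in\mathcal G_N$ and $z\in\mathcal G_{N'}$, we call $z$ *denser* than $y$ if to each gap of $y$ we can assign a contact of $z$ lying in it, with different gaps receiving different contacts. By Lemma 3.3 this relation is preserved under limits.

LEMMA 4.2. *If $z$ is denser than $y\in\mathcal G_N$, then $N_{y-z}=N$ at every generic point where $y>z$.*

*Proof.* For $0\le\theta<1$ put $w^\theta=y-\theta z$. Its polynomial pieces on $(0,\infty)$ have exact degree $n$. Call a generic point *good* if $w^\theta>0$ there.

Good points accumulate at both ends. Indeed, $w^\theta>0$ at each contact of $z$ alone. If there is no such contact near an end, then denseness forces all contacts sufficiently near that end to be common. By Lemma 4.1(b), we then have $w^\theta=(1-\theta)y$ near that end.

Let $s<t$ be good, with $p$ contacts of $y$ between them. The function $w^\theta_{n-1}$ moves in direction $(-1)^{r+1}$, except possibly at these contacts. So (3.1) applies with $m=2p$.

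We show that $Z\ge2p$. The function $w^\theta$ is positive at $s$, at $t$, and at those assigned contacts of $z$ that are interior to their gaps. These points divide the $p$ contacts into runs. In a run of length $l$, at least $l-1$ contacts are common, and they are multiple zeros of $w^\theta$. The remaining contact is either a multiple zero or a point where $w^\theta<0$. In the latter case the number of zeros on each side of it, up to the next dividing point, is odd. Either way the run accounts for at least $2l$ zeros. Hence $Z\ge2p$, and $N_{w^\theta}$ is nonincreasing along good points.

Let $\nu(\theta)$ be its value at good points near $\infty$. Choose $h_j\to\infty$ such that $(y^{h_j},z^{h_j})\to(y^*,z^*)$. Since $z^*$ is denser than $y^*$, the function $y^*-\theta z^*$ has a good point $t$. For $\theta'$ near $\theta$, this point is good for $y^*-\theta'z^*$, with the same count. For large $j$, the point $h_jt$ is then good for $w^{\theta'}$, again with the same count. So $\nu$ is locally constant on $[0,1)$, and $\nu\equiv\nu(0)=N$.

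The same argument applies at the end $0$. Thus $N_{w^\theta}=N$ at all good points. Letting $\theta\uparrow1$ proves the lemma. ∎

We now use the invariance of the problem under translations.

LEMMA 4.3. *Let $S_q\in\mathcal G_{N'}$, and let all gaps of $y\in\mathcal G_N$ have ratio at least $q$. For a dense set of $(\lambda,\delta)\in(0,\infty)^2$, the function*

$$w(t)=y(t)-\lambda^nS_q\big((t+\delta)/\lambda\big)\tag{4.3}$$

*has $N_w=N'$ near $0$ and $N_w=N$ near $\infty$. In particular, $N\le N'$.*

*Proof.* Choose integer powers $h_j\to\infty$ of $q$ such that $y^{h_j}\to y^*$. Put $z(t)=\lambda^nS_q(t/\lambda)$. For all but countably many $\lambda$, the functions $z$ and $y^*$ have no common contact. Fix such a $\lambda$, and let $\delta$ be generic for $z$.

As $t\downarrow0$, all of $y_0,\dots,y_{n-1}$ tend to zero. Hence $N_w(t)=N_z(\delta)=N'$ for small generic $t$.

The gaps of $y^*$ have ratio at least $q$, so $z$ is denser than $y^*$. Next to any contact of $z$ there is a generic point $t$ at which $y^*>z$. By Lemma 4.2, $N_{y^*-z}(t)=N$. The functions $h_j^{-n}w(h_j\,\cdot)$ converge to $y^*-z$, so $N_w(h_jt)=N$ for large $j$. Lemma 4.1(a) completes the proof. ∎

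PROPOSITION 4.4. *If $\mathcal G_N$ is nonempty, it consists of the rescalings of $S_q$ for a single admissible $q$.*

*Proof.* Let $q$ be the infimum of the ratios of all gaps of all elements of $\mathcal G_N$. By Lemma 3.3, it is attained and $q>1$.

*Step 1: an element with one gap of ratio $q$ is a rescaling of $S_q$.* Let $y\in\mathcal G_N$ have increasing contacts $t_i$, $i\in\mathbb Z$, with $t_1=qt_0$. Put $z(t)=q^ny(t/q)$ and $w=y-z$. The contacts of $z$ satisfy $t_i<qt_i\le t_{i+1}$, so each of $y$ and $z$ is denser than the other. By Lemma 4.2, $N_w=N$ at every generic point.

Suppose that $w\not\equiv0$. By Lemma 2.2(a), $w$ does not vanish identically near $\infty$. Nor does it vanish on a maximal interval $(-\infty,\tau]$ with $\tau>0$. Otherwise it would be a nonzero multiple of $(t-\tau)^{n-1}$ just to the right of $\tau$, giving $N_w\le1<N$. By Lemma 4.1(b), generic points accumulate at both ends.

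The point $t_1$ is a common contact, and its neighbors in the joint list are $t_0$ and $qt_1$. Either one of them is common, or the first belongs only to $y$ and the second only to $z$. In both cases Lemma 4.1(a) gives a strict decrease of $N_w$, which is a contradiction.

Hence $y(qt)=q^ny(t)$. The contacts are therefore $t_0q^i$, with masses proportional to $q^i$. The equation $y(t_0)=0$ fixes the factor, so $y^{t_0}=S_q$.

*Step 2: no larger ratio occurs.* Suppose that $y\in\mathcal G_N$ has a gap $[t_0,t_1]$ with $t_1>qt_0$. Take $\delta=(t_1-qt_0)/(q-1)$ and $\lambda=t_0+\delta$ in (4.3). Then $t_0$ and $t_1$ are consecutive common contacts of the two terms.

Noncommon contacts accumulate at $0$. Moreover, $w$ does not vanish identically near $\infty$, because by Lemma 2.2(a) it would then vanish on $(-\delta,0)$. By Lemma 4.1, there are generic points $0<s<t$ with $N_w(s)>N_w(t)$.

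This inequality persists under small changes of $(\lambda,\delta)$. But $S_q\in\mathcal G_N$ by Step 1. So Lemma 4.3 provides arbitrarily small changes after which the monotone function $N_w$ equals $N$ at both ends. This is a contradiction. ∎

It remains to bound the index. Here we use convexity.

LEMMA 4.5. *If $S_q\in\mathcal G_N$, then $N\le r-1$.*

*Proof.* Consider the functions $\varphi\in H^r(0,1)$ whose derivatives of orders $0,\dots,r-1$ agree with those of $S_q$ at $0$ and $1$. By (2.2), (2.3), and strict convexity, $S_q$ is the unique nonnegative minimizer of $\int_0^1[\frac12(\varphi^{(r)})^2+\varphi]\,dt$ in this class. Let $\varphi_\varepsilon$ minimize

$$\int_0^1\big[\tfrac12(\varphi^{(r)})^2+\varphi+\varepsilon e^{-\varphi/\varepsilon}\big]\,dt$$

in the same class, without the sign constraint. Comparison with $S_q$ shows that the $\varphi_\varepsilon$ are bounded in $H^r$, and that every weak limit as $\varepsilon\downarrow0$ is a nonnegative minimizer of the first functional. So $\varphi_\varepsilon\to S_q$ uniformly. The Euler equation is

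$$\varphi_\varepsilon^{(n)}=(-1)^{r+1}\big(1-e^{-\varphi_\varepsilon/\varepsilon}\big).$$

Near a generic point $t\in(0,1)$ of $S_q$, the convergence therefore holds in $\mathcal C^n$. Hence $N_{\varphi_\varepsilon}(t)=N$ for small $\varepsilon$.

The function $\varphi_\varepsilon$ is analytic on $[0,1]$ and not identically zero, and $\varphi_\varepsilon^{(n)}$ has the sign of $(-1)^{r+1}\varphi_\varepsilon$. Thus (3.1) applies with $m\le Z$, and $N\le N_{\varphi_\varepsilon}(s)$ for small $s>0$. At such $s$ the derivatives of orders $0,\dots,r$ have the same sign, because the first $r$ of them vanish at $0$. So $N\le r$, and parity gives $N\le r-1$. ∎

THEOREM 4.6. *Let $r\ge2$, let $\gamma$ and $f$ be positive and continuous, and let a solution of (2.1)–(2.3) have a junction of index $N$ at $0$. Then $N\le r-1$. If $N\ge2$, the contacts form a sequence $\tau_i\downarrow0$, and*

$$\frac{\tau_i}{\tau_{i+1}}\to q,\qquad\frac{\mu(\{\tau_i\})}{\tau_i}\to\kappa(q)f(0),\qquad y^{\tau_i}\to S_q,$$

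*where $q$ is admissible and depends only on $r$ and $N$. There are at most $\lfloor(r-1)/2\rfloor$ admissible numbers. If $N=r-1\ge2$, then $q$ is the smallest of them.*

*Proof.* Let $N\ge2$. By (3.2) the junction chatters. By Lemma 3.3, every subsequence of $(y^{\tau_i})$ has a limit point in $\mathcal G_N$ with a contact at $1$. By Proposition 4.4 this limit point is $S_q$. This proves the three limits, and Lemma 4.5 gives $N\le r-1$.

By Proposition 4.4, different admissible numbers have different indices. These indices lie between $2$ and $r-1$ and have the parity of $r+1$, which gives the stated bound.

Finally, let $N=r-1$ and let $q'\le q$ be admissible. Lemma 4.3, applied to $S_{q'}$ and $y=S_q$, shows that $S_{q'}$ has index at least $r-1$. Its index is then $r-1$, and $q'=q$. ∎

## 5. Knots of the shadow utility.

We return to (1.1). The form (1.3) of a shadow utility forces the index to be maximal at both junctions, so no genericity assumption on the data is needed.

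THEOREM 5.1. *Let the general assumptions of section 1 hold. Suppose that the constraint in (1.1) is active on an interval of positive length, as is the case for all sufficiently large $I$. Then there are $a<c<d<b$ such that $u'=u_0'$ on $[c,d]$, and $\mu$ is a locally finite sum of atoms on $I\setminus[c,d]$.*

(i) *If $k=3$, then $u$ has finitely many knots.*

(ii) *If $k\ge4$, admissible numbers exist. Let $q_k$ be the smallest, that is, the least $q>1$ for which the function (4.1) with $r=k-1$ is nonnegative. The knots of $u$ in $(d,b]$ form an infinite sequence $\eta_i\downarrow d$, and*

$$\frac{\eta_i-d}{\eta_{i+1}-d}\to q_k,\qquad\frac{\mu(\{\eta_i\})}{\eta_i-d}\to\kappa(q_k)f(d).$$

*The knots in $[a,c)$ form an infinite sequence $\eta_i'\uparrow c$, and the same limits hold with $c-\eta_i'$ and $f(c)$ in place of $\eta_i-d$ and $f(d)$.*

*Proof.* The statement about large $I$ is Proposition 2.3. Regard the slack $y$ as a solution on $I$, and write $\mathcal Z(y)=[c,d]$, where $c<d$. The description of $\mu$ on and off $[c,d]$ was obtained in section 2. We show that $a<c$ and $d<b$, and that both junctions have index at least $r-1$.

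*The right junction.* By (1.3), the derivatives $u',\dots,u^{(r-1)}$ vanish at $b$. Hence

$$y_{r+j}(b)=-u_0^{(j+1)}(b)\qquad(0\le j\le r-2).$$

By (1.2), these $r-1$ numbers are nonzero and alternate in sign. Since $y_r(d)=0$, we have $d<b$. At generic points just to the left of $b$ we obtain $N_y\ge r-2$, and parity improves this to $N_y\ge r-1$. By Lemma 3.2, the junction at $d$ has index at least $r-1$.

*The left junction.* There is a generic $s\in(\alpha,a)$ such that $F_Y-F_X$ has constant sign on $(-\infty,s]$. If $\alpha=-\infty$, this holds because $y_r^{(r)}=(-1)^{r+1}f$ on $(-\infty,a)$, so $y_r$ has finitely many zeros there. If $\alpha$ is finite, then $F_Y=0<F_X$ on $(-\infty,\alpha]$, and $y_r<0$ near $\alpha$ by (1.2).

The functions $y_0,\dots,y_{r-1}$ are iterated integrals of $F_Y-F_X$ from $-\infty$. Thus $y_0(s),\dots,y_r(s)$ have the same sign. Writing

$$\tilde N(t)=V\big(y_0(t),\dots,y_{n-1}(t),(-1)^{r+1}\big),$$

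we obtain $\tilde N(s)\le r$. Lemma 3.1 with $m=0$ gives $\tilde N\le r$ at the generic points of $(s,a)$.

If $c=a$, then $y_0,\dots,y_{n-2}$ vanish at $a$, so $y_0,\dots,y_{n-1}$ alternate in sign just to the left of $a$. This gives $\tilde N\ge n-1>r$, which is impossible. Hence $a<c$.

A possible atom at $a$ adds two monotone pieces to $y_{n-1}$. At generic points just to the right of $a$, Lemma 3.1 therefore gives $N_y=\tilde N\le r+2$, and parity gives $N_y\le r+1$. The reflection $t\mapsto-t$, $y_j\mapsto(-1)^jy_j$ preserves (2.1)–(2.3) and replaces $N_y$ by $n-N_y$. By Lemma 3.2, the reflected junction at $c$ has index at least $r-1$.

By Theorem 4.6, both indices equal $r-1=k-2$. For $k=3$, neither junction chatters by (3.2), which proves (i). For $k\ge4$, all contacts near the junctions are knots by Lemma 3.2, and Theorem 4.6 gives (ii). ∎

For $k=4$, the left-hand side of (4.2) equals

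$$-\frac{q(q-1)^5\,(q^4-2q^3-3q^2-2q+1)}{(q+1)(q^2+1)(q^4+q^2+1)(q^4+q^3+q^2+q+1)}.$$

It has exactly one root greater than 1, so

$$q_4=\tfrac12\Big(1+\sqrt6+\sqrt{3+2\sqrt6}\Big)\approx3.130 .$$

Thus the ratio in Robbins's example governs every fourth order model covered by Theorem 5.1, including the Black–Scholes model.

## Appendix.

*Proof of Lemma 2.2.* (a) Let $w$ be the difference of two solutions with measures $\mu$ and $\tilde\mu$. Integration by parts and (2.3) give

$$\int_s^t\gamma w_r^2\,dv=\int_{(s,t)}w\,d(\mu-\tilde\mu)\le0 .$$

Hence $w^{(r)}=0$, and so $w=0$.

(b) We use an energy argument of the kind employed in [1]. By translation and scaling, assume that $t=0$ and $h=1$. Let $\chi$ be a smooth cutoff function supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put $A_j=\|\chi^jy^{(j)}\|_{L^2(-1,1)}$. Testing (2.2) with $y\chi^n$ gives $\int y_r(y\chi^n)^{(r)}dt=-\int fy\chi^ndt$, whence

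$$A_r^2+\int y\chi^n\,dt\le CA_r\sum_{j<r}A_j .$$

Here $C$ depends only on $r$ and $M$. Integration by parts gives $A_j^2\le A_{j-1}A_{j+1}+CA_{j-1}A_j$ for $0<j<r$. By induction, $\sum_{j<r}A_j\le\beta A_r+C_\beta A_0$ for every $\beta>0$. Since $A_0^2\le2\varepsilon^2$, we obtain

$$\int_{-1/2}^{1/2}\big[(y^{(r)})^2+y\big]\,dt\le C\varepsilon^2 .$$

On $[-\frac12,\frac12]$, the nonnegative function $y/\varepsilon$ is therefore bounded in $H^r$, and so has Lipschitz constant at most $C$. Its integral is at most $C\varepsilon$, so its maximum is at most $C\sqrt\varepsilon$. For small $\varepsilon$ this is less than $2^{-n}$. The hypothesis then holds with $h/2$ in place of $h$, and iteration gives $y(0)=0$. ∎

*Proof of Lemma 3.1.* For $j\le n-2$, let $Z_j$ be the number of zeros of $w_j$ in $(s,t)$, counted with multiplicity. Let $Z_{n-1}$ be the number of sign changes of $w_{n-1}$. All these numbers are finite, since the functions are piecewise monotone. Put $e_j=V(w_j,w_{j+1})$.

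At a zero of $w_j$ of multiplicity $l$, the function $w_{j+1}$ contributes $l-1$ to $Z_{j+1}$. It also changes sign between successive zeros of $w_j$. If $e_j(s)=0$, it changes sign before the first zero, and if $e_j(t)=1$, it changes sign after the last. Hence

$$Z_j\le Z_{j+1}+e_j(s)-e_j(t).$$

This inequality also holds when $w_j$ has no zeros.

Each monotone piece of $w_{n-1}$ accounts for at most one sign change. The first accounts for none if $w_{n-1}(s)$ has sign $\sigma$, and the last for none if $w_{n-1}(t)$ has sign $-\sigma'$. These two conditions exclude each other when $m=0$. Thus

$$Z_{n-1}\le m+V(w_{n-1}(s),\sigma)-V(w_{n-1}(t),\sigma').$$

Adding the inequalities proves the lemma. ∎
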